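\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short convergence proof for iterative thresholding algorithms with functional feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Han, Li and Song for null space tuning with hard thresholding and functional feedbacks (AdptNST+HT+$f$-FB). Once the noise is taken out of the feedback by linearity, the feedback step and the thresholding step both follow from one fact of plane geometry: the distance from a vector to a line is its length times the sine of the angle between them. The proof uses nothing about the restricted isometry constants beyond their definitions. It also gives a stronger estimate. The noise constant is smaller, and the factor $2$ in the convergence condition becomes $1+s/f(k)$, where $s$ is the sparsity and $f(k)\geq s$ is the number of selected indices.
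\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Donoho} asks for the recovery of a vector $x\in\mathbb{C}^{N}$ with at most $s$ nonzero entries from measurements
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\mathbb{C}^{M\times N}$ has rank $M<N$ and $e$ is an unknown error. The two standard approaches are convex relaxation and greedy iteration. Many greedy algorithms select an index set and then fit $y$ on it by least squares. Examples are compressive sampling matching pursuit (CoSaMP) \cite{NT}, hard thresholding pursuit (HTP) \cite{Foucart} and its graded version \cite{BFH}.

The null space tuning algorithm with hard thresholding and feedbacks (NST+HT+FB) of Li, Liu and Mi \cite{LLM} selects $s$ indices from an exact solution of $Az=y$. Han, Li, Song and Wang \cite{HLSW} select $k$ indices at step $k$, and Han, Li and Song \cite{HLS} allow a general number $f(k)$. Starting from $u^{0}=0$, their algorithm AdptNST+HT+$f$-FB reads
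\begin{equation}\label{alg}
\left\{
\begin{aligned}
&x^{k}=u^{k-1}+A^{\ast}(AA^{\ast})^{-1}(y-Au^{k-1}),\\
&T_{k}=\text{the indices of $f(k)$ entries of $x^{k}$ of largest modulus},\\
&u^{k}_{T_{k}}=x^{k}_{T_{k}}+(A_{T_{k}}^{\ast}A_{T_{k}})^{-1}A_{T_{k}}^{\ast}A_{T_{k}^{c}}x^{k}_{T_{k}^{c}},\qquad u^{k}_{T_{k}^{c}}=0.
\end{aligned}
\right.
\end{equation}
The three lines are the tuning, thresholding and feedback steps. Ties may be broken arbitrarily.

Write $t=f(k)$ and $t'=f(k-1)$, and let $\delta_{r},\gamma_{r},\theta_{r}$ be the constants of {\em Definition \ref{rip}}. The main result of \cite{HLS}, Theorem 2.1 there, states that if $2\gamma_{s+t'+t}^{2}+\delta_{s+t}^{2}<1$, then
\begin{equation}\label{old}
\|x-u^{k}\|\leq\sqrt{\frac{2\gamma_{s+t'+t}^{2}}{1-\delta_{s+t}^{2}}}\,\|x-u^{k-1}\|
+\left(\frac{\sqrt{1+\delta_{t}}}{1-\delta_{s+t}}+\frac{\sqrt{2(1+\theta_{s+t})}}{\sqrt{1-\delta_{s+t}^{2}}}\right)\|e\|
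\end{equation}
at the steps with $t\geq s$. (The range is printed there as $k\geq s$; see {\em Remark \ref{range}}.)

The proofs in \cite{HLS,HLSW} follow Foucart's analysis of HTP \cite{Foucart}, \cite[Theorem 6.18]{FR}. After two preparatory lemmas, they treat thresholding and feedback by two different arguments. The first expands $x^{k}$ separately on the missed and on the wrongly selected indices, applies the triangle inequality, and recombines the pieces. The second carries the noise through the normal equations and reaches the implicit inequality
\begin{equation}\label{implicit}
\|x-u^{k}\|^{2}\leq\Big(\delta_{s+t}\|x-u^{k}\|+\sqrt{1+\delta_{t}}\,\|e\|\Big)^{2}+\|x_{T_{k}^{c}}\|^{2}.
\end{equation}
This has to be solved, and its root then has to be split into a signal term and a noise term. The resulting least-squares estimate is standard. It appears in \cite[Lemma 5]{SXL}, a variant is derived through a quadratic inequality in \cite[Lemmas 3.1 and 3.2]{ZL}, and the same constants are used in the recent paper \cite[Lemma 5]{MZ}.

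This article replaces both arguments by a single one-line lemma, applied to two pairs of vectors. The factors $1/\sqrt{1-\delta_{s+t}^{2}}$ and $\sqrt{2}$ in (\ref{old}) are then seen to have the same origin: they are the reciprocal sines of the angles $\arccos\delta_{s+t}$ and $\pi/4$. Neither angle estimate contains a noise term, so (\ref{implicit}) never arises and no bound on $A^{\ast}e$ is needed. The second angle widens as $t$ grows, which improves $\sqrt{2}$ to $\sqrt{1+s/t}$.

Several ingredients are borrowed. Passing through the missed part $x_{T_{k}^{c}}$, working on a symmetric difference of supports, and inserting $I-A^{\ast}A$ into the normal equations all come from \cite{Foucart}. Separating the noise with the pseudoinverse is how Needell and Tropp \cite{NT} begin their least-squares estimate. They continue with the triangle inequality and obtain the factor $1+\delta_{s+t}/(1-\delta_{t})$, which does not yield (\ref{old}). The count behind the ratio $s/t$ occurs in Shen and Li's bound for the hard thresholding operator \cite{SL}. Plane geometry was applied to a different restricted isometry question, the angle between two compressed vectors, by Chang and Wu \cite{CW}. The contribution here is the reduction of the whole iteration to two angles, and the sharper theorem that results.

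Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $S$ is the support of $x$, and $S\triangle T=(S\setminus T)\cup(T\setminus S)$. The matrix $A_{T}$ consists of the columns of $A$ indexed by $T$. The vector $v_{T}$ equals $v$ on $T$ and vanishes on the complement $T^{c}$, and vectors indexed by $T$ are identified with their extensions by zero. We write
\[
A^{\dagger}=A^{\ast}(AA^{\ast})^{-1},\qquad \mathbb{P}=I-A^{\dagger}A,\qquad A_{T}^{\dagger}=(A_{T}^{\ast}A_{T})^{-1}A_{T}^{\ast}.
\]

\section{Main results}

\subsection{RIP and P-RIP constants}

\begin{definition}\label{rip}
\cite{CT,LLM,HLS} The restricted isometry (RIP) constant of order $r$ of a matrix $B$ is
\[
\delta_{r}(B)=\max_{|U|\leq r}\|I-B_{U}^{\ast}B_{U}\|.
\]
We set $\delta_{r}=\delta_{r}(A)$, $\gamma_{r}=\delta_{r}((AA^{\ast})^{-1/2}A)$ and $\theta_{r}=\delta_{r}((AA^{\ast})^{-1}A)$. The number $\gamma_{r}$ is the preconditioned (P-RIP) constant of $A$.
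\end{definition}

In other words, $\delta_{r}$ and $\gamma_{r}$ are the largest norms of the principal submatrices of order at most $r$ of $I-A^{\ast}A$ and of $\mathbb{P}$. The definition also says that the eigenvalues of $B_{U}^{\ast}B_{U}$ lie within $\delta_{r}(B)$ of $1$. For $B=(A^{\dagger})^{\ast}$ and $B=A$ this gives, when $|U|\leq r$ and $\delta_{r}<1$,
\begin{equation}\label{sv}
\|(A^{\dagger}e)_{U}\|\leq\sqrt{1+\theta_{r}}\,\|e\|,\qquad \|A_{U}^{\dagger}e\|\leq\frac{\|e\|}{\sqrt{1-\delta_{r}}}.
\end{equation}

\subsection{Convergence via two angles}

\begin{lemma}\label{angle}
If $|\langle p,q\rangle|\leq c\|p\|\|q\|$ with $0\leq c\leq1$, then $\sqrt{1-c^{2}}\,\|p\|\leq\|p-q\|$.
\end{lemma}

\begin{proof}
$\|p-q\|^{2}\geq\|p\|^{2}-2c\|p\|\|q\|+\|q\|^{2}=(1-c^{2})\|p\|^{2}+(c\|p\|-\|q\|)^{2}$.
\end{proof}

\begin{theorem}\label{main}
Let $x$ be $s$-sparse, let $y=Ax+e$, and put $t=f(k)$, $t'=f(k-1)$. If $t\geq s$ and $\delta_{s+t}<1$, then step $k$ of (\ref{alg}) satisfies
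\begin{equation}\label{new}
\|x-u^{k}\|\leq\sqrt{\frac{1+s/t}{1-\delta_{s+t}^{2}}}\Big(\gamma_{s+t'+t}\|x-u^{k-1}\|+\sqrt{1+\theta_{s+t}}\,\|e\|\Big)+\frac{\|e\|}{\sqrt{1-\delta_{t}}}.
\end{equation}
In particular, (\ref{old}) holds.
\end{theorem}

\begin{proof}
Put $z=x^{k}$, $T=T_{k}$ and $D=S\triangle T$. The feedback step says that $u^{k}=A_{T}^{\dagger}Az$, and $Az=y$. Hence
\begin{equation}\label{split}
x-u^{k}=h-A_{T}^{\dagger}e,\qquad\text{where } h=x-A_{T}^{\dagger}Ax.
\end{equation}
The vector $h$ is supported in $S\cup T$ and satisfies $A_{T}^{\ast}Ah=0$. This gives the first angle:
\[
|\langle h,h_{T}\rangle|=|\langle(I-A^{\ast}A)h,h_{T}\rangle|\leq\delta_{s+t}\|h\|\|h_{T}\|.
\]
With $j=|S\cap T|$ we have $|S\setminus T|\leq s-j\leq\frac{s}{t}(t-j)=\frac{s}{t}|T\setminus S|$. So $S\setminus T$, the support of $x_{D}$, makes up at most the fraction $s/(s+t)$ of $D$. By the choice of $T$, it is also the part of $D$ on which $|z_{i}|$ is smallest. This gives the second angle:
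\[
|\langle x_{D},z_{D}\rangle|\leq\|x_{D}\|\|z_{S\setminus T}\|\leq\sqrt{\frac{s}{s+t}}\,\|x_{D}\|\|z_{D}\|.
\]
Since $h-h_{T}=x_{D}$, {\em Lemma \ref{angle}} applied to the two pairs yields
\begin{equation}\label{chain}
\sqrt{1-\delta_{s+t}^{2}}\,\|h\|\leq\|x_{D}\|\leq\sqrt{1+s/t}\,\|(x-z)_{D}\|.
\end{equation}
The tuning step says that $x-z=\mathbb{P}(x-u^{k-1})-A^{\dagger}e$. The set $D$ and the support of $x-u^{k-1}$ together contain at most $s+t'+t$ indices, so {\em Definition \ref{rip}} and (\ref{sv}) give
\begin{equation}\label{tune}
\|(x-z)_{D}\|\leq\gamma_{s+t'+t}\|x-u^{k-1}\|+\sqrt{1+\theta_{s+t}}\,\|e\|.
\end{equation}
In (\ref{split}), bound $h$ by (\ref{chain}) and (\ref{tune}), and bound $A_{T}^{\dagger}e$ by (\ref{sv}). This proves (\ref{new}). It implies (\ref{old}) because $1+s/t\leq2$ and $\sqrt{1-\delta_{t}}\geq1-\delta_{s+t}$.
\end{proof}

By {\em Theorem \ref{main}}, the coefficient of $\|x-u^{k-1}\|$ is less than $1$ as soon as
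\begin{equation}\label{cond}
f(k)\geq s\qquad\text{and}\qquad\Big(1+\frac{s}{f(k)}\Big)\gamma_{s+f(k-1)+f(k)}^{2}+\delta_{s+f(k)}^{2}<1.
\end{equation}
Suppose that (\ref{cond}) holds for all $k>k_{0}$. Since $f$ takes finitely many values, the coefficients of $\|x-u^{k-1}\|$ and $\|e\|$ in (\ref{new}) have maxima $\rho<1$ and $\tau$ over these $k$. By induction,
\[
\|x-u^{k}\|\leq\rho^{k-k_{0}}\|x-u^{k_{0}}\|+\frac{\tau}{1-\rho}\|e\|,\qquad k>k_{0}.
\]
In particular, $u^{k}\to x$ when $e=0$.

\begin{remark}\label{range}
Theorem 2.1 of \cite{HLS} is printed for $k\geq s$, while its proof invokes Lemma 2.3 of that paper, which assumes $f(k)\geq s$. For each choice $f(k)=s,k,2k,4k,6k,k^{2}$ considered there, $k\geq s$ implies $f(k)\geq s$. For a general $f$, the assumption $f(k)\geq s$ cannot be dropped. Let $A\in\mathbb{C}^{9\times10}$ have orthonormal rows, all orthogonal to $(1,\ldots,1)$. Every entry of $I-A^{\ast}A=\mathbb{P}$ equals $1/10$, so $\delta_{r}=\gamma_{r}=r/10$ for $r\leq10$. With $s=2$, $f\equiv1$ and $e=0$ we have $2\gamma_{4}^{2}+\delta_{3}^{2}=0.41<1$. If (\ref{old}) held for all $k\geq2$, the $1$-sparse vectors $u^{k}$ would converge to $x=(1,1,0,\ldots,0)$, which is impossible.
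\end{remark}

\begin{remark}
For $f\equiv s$, (\ref{cond}) is the condition $2\gamma_{3s}^{2}+\delta_{2s}^{2}<1$ of \cite{HLS,HLSW} for NST+HT+FB. For $f(k)>s$ it is weaker than the condition of \cite{HLS}. If $A$ is a Parseval frame, then $\gamma_{r}=\delta_{r}$, and $\delta_{s+t'+t}<1/\sqrt{2+s/t}$ suffices. The corresponding bound from (\ref{old}) is $1/\sqrt{3}$.
\end{remark}

\begin{remark}
Relations (\ref{split}) and (\ref{chain}) use only that $T$ indexes $t$ largest entries of $z$ and that $u^{k}=A_{T}^{\dagger}y$. They therefore apply to HTP and graded HTP, where $x-z=(I-A^{\ast}A)(x-u^{k-1})-A^{\ast}e$. For these algorithms the same proof gives (\ref{new}) with $\delta$ in place of $\gamma$ and $\theta$. The case $f\equiv s$ recovers Foucart's condition $\delta_{3s}<1/\sqrt{3}$ \cite{Foucart}, noise included.
\end{remark}

\section{Conclusions}

The convergence theorem for AdptNST+HT+$f$-FB reduces to two angle estimates. One comes from the normal equations of the feedback, and the other from counting the indices missed by thresholding. A single elementary lemma turns both into error bounds. This proves the estimate of Han, Li and Song with a smaller noise constant, and with a smaller contraction factor whenever more than $s$ indices are selected.

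\end{document}
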